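# A Randomized $(\hat c+O(1))$-Approximation for General Max–Min Fair Allocation, and W[1]-Hardness below $\hat c+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to divide indivisible resources among players with additive utilities so that the smallest total utility is as large as possible. Let $\hat c$ be the largest ratio between two positive utilities of the same resource. Ko, Chen, Cheng, Hon and Liao obtained the approximation ratio $1+3\hat c+O(\delta\hat c^2)$ in polynomial time. We obtain $\max\{\hat c,51\}+51$ in expected polynomial time, which is better for $\hat c\ge 34$, and $\hat c+O(1+\log\hat c)$ in deterministic polynomial time. For every fixed rational $\hat c\ge1$, we also rule out every ratio below $\hat c+1$ in polynomial time, unless FPT = W[1]. When all utilities are positive, we obtain $2\sqrt{\hat c}+102$ in expected polynomial time, whereas the earlier bound is linear in $\hat c$.

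**Keywords** Max–min allocation · Approximation algorithms · Hardness of approximation

## 1 Introduction

People who share machines, equipment or public facilities rarely agree on what each item is worth. Their disagreement is often limited, however, as when they rate the items on a common scale. This paper asks how the difficulty of fair division grows with that disagreement.

An instance of the *general max–min fair allocation problem* has $m$ players, $n$ indivisible resources, and a rational utility $v_{p,r}\ge0$ for each player $p$ and resource $r$. An *allocation* gives disjoint sets of resources to the players. Its *value* is the least total utility of a player, and OPT denotes the largest possible value. An $\alpha$-approximation algorithm returns an allocation of value at least $\mathrm{OPT}/\alpha$. We measure disagreement by
$$\hat c=\max\{v_{p,r}/v_{p',r} : v_{p',r}>0\},$$
and we write $c$ for $\hat c$ when all utilities are positive.

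### 1.1 Prior Studies

For arbitrary utilities, Chakrabarty et al. [5] gave a polynomial-time $O(n^\epsilon)$-approximation for every fixed $\epsilon>0$. Bezáková and Dani [4] proved that ratios below 2 are NP-hard. Azar et al. [1] recently excluded polylogarithmic ratios in polynomial time under the Almost-Exponential Time Hypothesis. Their bounds are stated in terms of the input size, and their utility ratio depends on the instance.

The case $\hat c=1$ is the *restricted* problem of Bansal and Sviridenko [2]. Cheng and Mao [6] and Davies et al. [7] approximate it within $4+\delta$. Li [12] recently obtained a constant ratio when the players agree on which resources are large and all other resources are sufficiently small.

The closest work is that of Ko et al. [11]. They adapted the local search of [6] to reach the ratio $1+3\hat c+O(\delta\hat c^2)$. For positive utilities they obtained $c/(1-\epsilon)$. They asked whether these ratios can be improved. Table 1 compares the bounds.

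**Table 1** Approximation ratios, for fixed $\epsilon,\delta\in(0,1)$

| Problem | Ratio | Running time | Refs. |
|---|---|---|---|
| Restricted | $4+\delta$ | polynomial | [6, 7] |
| General | $O(n^\epsilon)$ | polynomial | [5] |
| General | $1+3\hat c+O(\delta\hat c^2)$ | polynomial | [11] |
| Positive utilities | $c/(1-\epsilon)$ | polynomial | [11] |
| General | $\max\{\hat c,51\}+51$ | expected polynomial | Theorem 1 |
| General | $\hat c+O(1+\log\hat c)$ | polynomial | Theorem 1 |
| Positive utilities | $2\sqrt c+102$ | expected polynomial | Theorem 3 |

### 1.2 Our Contribution

The main obstacle is a resource that satisfies one player by itself but is small for another. We replace every player by two clones and reserve half of such a resource for each of its two uses. In the resulting problem everyone agrees on what is large. Solving it loses a further factor, but this loss is added to $\hat c$ instead of multiplying it.

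**Theorem 1** *General max–min fair allocation can be approximated within $\max\{\hat c,K\}+K$*

*(a) for $K=51$, by a randomized algorithm that is always correct and runs in expected polynomial time;*

*(b) for $K=13(1+\ln\hat c)$, by a deterministic polynomial-time algorithm.*

These ratios are below $1+3\hat c$ for $\hat c\ge34$ and $\hat c\ge41$, respectively. For small $\hat c$, the bound of [11] remains better. Our second result shows that, under a standard assumption, only the additive term can be improved.

**Theorem 2** *Fix a rational $\gamma\ge1$ and any $\alpha<\gamma+1$. Unless FPT = W[1], there is no polynomial-time $\alpha$-approximation algorithm for instances with $\hat c\le\gamma$, even if all utilities lie in $\{0,1,\gamma,\gamma+1\}$. A randomized such algorithm would give a randomized fixed-parameter algorithm for Clique.*

Thus, if Clique has no randomized fixed-parameter algorithm, the best ratio for each fixed rational $\hat c\ge51$ lies between $\hat c+1$ and $\hat c+51$. This linear dependence requires zero utilities.

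**Theorem 3** *If all utilities are positive, the problem can be approximated within $2\sqrt c+102$ in expected polynomial time, and within $2\sqrt c+26(1+\ln c)$ in deterministic polynomial time.*

Sections 2, 3 and 4 prove Theorems 1, 3 and 2, respectively. Section 5 lists open questions, and Appendix A contains one deferred proof.

## 2 Zero Utilities are Allowed

A binary search, described in Sect. 2.4, reduces the task to a fixed target. We therefore scale the utilities and look for an allocation of value at least 1.

### 2.1 Resources and Robust Allocations

A resource $r$ is *big* for $p$ if $v_{p,r}\ge1$, and *small* for $p$ if $0<v_{p,r}<1$. It is *thin* if it is small for some player, and *fat* otherwise.

**Definition 1** An allocation is *$K$-robust* if the bundle of every player $p$ contains one of the following, where big and small refer to $p$:

1. a big fat resource;
2. two big resources;
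3. a big resource, and small resources of total utility at least $K$;
4. small resources of total utility at least $2K$.

**Lemma 1** *Suppose that a bundle is worth at least $\max\{\Gamma,K\}+K$ to $p$, and each of its resources is worth at most $\Gamma$ to $p$. Then it satisfies condition 2, 3 or 4.*

*Proof* If it has at least two big resources, condition 2 holds. If it has exactly one, the rest is worth at least $K$. If it has none, its small resources are worth at least $2K$. $\square$

### 2.2 Clones and Tickets

Each player has two *clones*, which inherit its utilities. Each fat resource issues two *tickets*, and each thin resource issues one. A clone may hold a ticket of $r$ if $r$ is big for it.

**Definition 2** An *$(\eta,\theta)$-plan* gives distinct tickets to some clones, one each. Every other clone $a$ receives fractions $u_{a,r}\ge0$ of the resources that are small for it, with $\sum_r v_{a,r}u_{a,r}\ge\theta$. Moreover, $\sum_a u_{a,r}\le\eta$ for every $r$.

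Tickets do not count towards the bound $\eta$.

**Lemma 2** *A $K$-robust allocation yields a $(1,K)$-plan whose fractions lie in $\{0,\frac12,1\}$.*

*Proof* Under condition 1 or 2, the bundle supplies a ticket for each clone. Under condition 3, one clone takes a ticket and the other takes the small resources. Under condition 4, each clone takes half of every small resource. $\square$

**Lemma 3** *A $(\frac12,\frac32)$-plan can be turned into an allocation of value at least 1 in polynomial time.*

*Proof* Truncate all utilities at 1. Read each ticket as half of its resource, and merge the clones of each player. A fat resource is used only through its two tickets. A thin resource is used through one ticket and fractions totalling at most $\frac12$. Hence every resource is used to an extent of at most 1.

A player with two tickets holds exactly one unit of big resources. Every other player has fractional utility at least $\frac12+\frac32=2$.

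We apply the slot rounding of Shmoys and Tardos [15]. Arrange the fractions of each player by non-increasing utility, and cut them into consecutive slots of size one, the last possibly incomplete. The full slots are fractionally matched to the resources. Bipartite matching therefore gives every full slot a distinct resource that appears in it.

A player with two tickets receives a big resource. For any other player, the resource matched to a slot is worth at least the contents of the next slot. This player loses at most the contents of the first slot, so it retains at least $2-1=1$. $\square$

### 2.3 Computing a Plan

**Lemma 4** *There is an expected polynomial-time algorithm that either returns a $(\frac12,\frac32)$-plan or correctly reports that no $(1,51)$-plan exists.*

Apart from the constant, this is essentially a result of Li [12, Corollary 1.2]. Appendix A gives a full proof adapted from that work.

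The deterministic alternative uses the following theorem of Cheng and Mao [6]: for every fixed $\delta\in(0,1)$, the restricted problem has a deterministic polynomial-time $(4+\delta)$-approximation algorithm.

For a thin resource, let $t_1<\dots<t_j$ be its distinct small utilities, and put $t_0=0$. Let $H\ge1$ be a rational number such that
$$\sum_{i=1}^j\frac{t_i-t_{i-1}}{t_i}\le H\qquad\text{for every thin resource.}\tag{1}$$
For an input instance, we take $H$ to be the maximum over all resources of this sum, extended to all distinct positive utilities of the resource. This choice is invariant under scaling. Comparison with $\int dt/t$ gives $H\le1+\ln\hat c$.

**Lemma 5** *If a $13H$-robust allocation exists, then a $(\frac12,\frac32)$-plan can be found in deterministic polynomial time.*

*Proof* We build a restricted instance whose players are the clones. Each ticket is worth $13H$ to the clones that may hold it. For each thin resource $r$ and each of its indices $i$, create two *slices*. Each is worth $(t_i-t_{i-1})/2$ to the clones $a$ with $t_i\le v_{a,r}<1$. All other utilities are zero.

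If $r$ is small for $a$, then one slice of every index of $r$ gives $a$ a total of $v_{a,r}/2$. By Lemma 2, the restricted optimum is therefore at least $13H$. The algorithm of [6] with $\delta=\frac13$ gives every clone at least $3H$.

A clone that receives tickets keeps one of them. Every other clone exchanges each slice of $r$ with index $i$ for the fraction $(t_i-t_{i-1})/(4Ht_i)$ of $r$. By (1), the fractions of $r$ total at most $\frac12$. Since $v_{a,r}\ge t_i$, each fraction is worth at least $1/(2H)$ times its slice. So the clone obtains at least $\frac32$. $\square$

Lemmas 2–5 combine as follows.

**Proposition 1** *Let $K=51$ or $K=13H$. There is a procedure that either returns an allocation of value at least 1 or fails, and it does not fail if a $K$-robust allocation exists. It takes expected polynomial time for $K=51$ and deterministic polynomial time for $K=13H$.*

### 2.4 The Binary Search

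Let $\alpha=\max\{\hat c,K\}+K$, and scale the input so that all utilities are integers. To test an integer $T\ge1$, multiply the utilities by $\alpha/T$ and run Proposition 1.

Suppose that $T\le\mathrm{OPT}$. In an optimal allocation, every bundle is now worth at least $\alpha$. If a bundle violates condition 1, all of its utility comes from thin resources. A thin resource has a positive utility below 1, so all its utilities are below $\hat c$. Lemma 1 with $\Gamma=\hat c$ shows that the allocation is $K$-robust, and the test succeeds.

The search maintains a successful guess $T_1$, initially 0, and a guess $T_2>\mathrm{OPT}$, initially $1+\sum_{p,r}v_{p,r}$. It stops when $T_2=T_1+1$. Then $T_1\ge\mathrm{OPT}$, and we hold an allocation of value at least $T_1/\alpha$. This proves Theorem 1.

## 3 All Utilities are Positive

Let $k=\lceil\sqrt c\,\rceil$, let $K$ be as in Proposition 1, and put
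$$\alpha=(k-1)+c/k+2K\le2\sqrt c+2K.$$
By the same binary search, it suffices to find an allocation of value at least 1 when $\mathrm{OPT}\ge\alpha$.

Call a resource *common* if it is worth at least $1/k$ to every player. Any $k$ common resources satisfy any player. A resource that is not common is worth less than $c/k$ to everyone.

For each integer $0\le j\le n/k$, form an instance $\mathcal I_j$ as follows.

- Reset to zero every small utility of a common resource.
- Add $j$ resources, called *coupons*, each worth 1 to every original player.
- Add $jk$ players, called *collectors*, who value each common resource at 1 and everything else at 0.

Coupons and common resources are fat in $\mathcal I_j$. The other resources keep their small utilities, so (1) still holds.

Take an optimal allocation of the input, and let $j$ be the number of players with at least $k$ common resources. Give each of them a coupon instead, and pass $k$ of its common resources to $k$ distinct collectors. These players and all collectors satisfy condition 1 in $\mathcal I_j$. So does any other player who holds a big common resource.

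Each remaining player obtains at most $k-1$ from common resources, and hence at least $c/k+2K$ from the others. Lemma 1 applies to that part of the bundle with $\Gamma=c/k$. Thus $\mathcal I_j$ has a $K$-robust allocation.

We run Proposition 1 on every $\mathcal I_j$, and at least one run succeeds. In the output of any successful run, the collectors hold at least $jk$ common resources. Replacing every coupon by $k$ of them gives every original player utility at least 1. This proves Theorem 3.

## 4 The Lower Bound

### 4.1 Trees and Allocations

A *layered graph* is a directed graph whose arcs go from one layer to the next. A *$j$-tree* is a subgraph that is an out-tree, has its root in the first layer, and gives exactly $j$ children to each of its vertices outside the last layer.

**Lemma 6** *Fix an integer $d\ge2$. Given a simple graph $G$ on $\nu$ vertices and an integer $\kappa\ge3$, one can construct a layered graph that contains a $d$-tree if $G$ has a $\kappa$-clique, and contains no 2-tree otherwise. The time is $f(\kappa)\nu^{O(1)}$, where $f$ is computable and the exponent depends only on $d$.*

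We first derive Theorem 2. We use the correspondence between trees and allocations of Bateni et al. [3], with a private resource added to raise the gap by one.

*Proof of Theorem 2* Apply Lemma 6 with $d=\lceil\gamma\rceil+1$. For each vertex $u$ of the layered graph, create resources $r_u,r'_u,r''_u$. The players and their positive utilities are as follows.

- Every vertex $u$ has a *keeper*, who values $r_u$ at $\gamma$, $r'_u$ at $\gamma+1$, and $r''_u$ at 1.
- Every vertex $u$ outside the last layer has a *brancher*, who values $r'_u$ at $\gamma+1$, and $r_{u'}$ at 1 for each out-neighbor $u'$.
- One *starter* values $r'_u$ at $\gamma+1$ for each $u$ in the first layer.

This instance has $\hat c\le\gamma$.

Suppose that there is a $d$-tree. The starter takes $r'_u$ for its root $u$. The keeper of every other tree vertex $u$ takes $r'_u$. The brancher of every tree vertex takes $r_{u'}$ for its $d$ children $u'$. Each remaining keeper takes its $r_u$ and $r''_u$, and each remaining brancher takes its $r'_u$. Hence $\mathrm{OPT}\ge\gamma+1$.

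Conversely, suppose that every player receives more than 1. The starter holds $r'_u$ for some $u$ in the first layer. A brancher deprived of its $r'_u$ must hold $r_{u'}$ for at least two out-neighbors $u'$. The keeper of each such $u'$ must then hold $r'_{u'}$, so the argument continues at $u'$. Since each $r_{u'}$ has only one owner, we obtain a 2-tree.

So $\mathrm{OPT}\ge\gamma+1$ if $G$ has a $\kappa$-clique, and $\mathrm{OPT}\le1$ otherwise. An $\alpha$-approximation distinguishes these cases in time $f'(\kappa)\nu^{O(1)}$ for a computable $f'$. The theorem follows because Clique is W[1]-complete [8]. $\square$

In the graph of Lemma 6, a path chooses the edges of a supposed clique one at a time. A vertex cannot record all of them, so each edge is replaced by a short *table*. Azar et al. [1] use this outline too, with labels from private information retrieval. Our gap comes from a different kind of table and from geometrically decreasing table sizes.

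### 4.2 Tables

A table is computed from a string $b$ and a seed $x$. A reader who names a symbol of $b$ correctly can tell all seeds apart, whereas all incorrect names together produce few outputs. The table is only a constant factor longer than the seed, and that factor does not depend on the length of $b$.

**Lemma 7** *Let $d\ge2$, $q=d^{16}$ and $L\ge1$. Let $s$ be a positive multiple of $q^L$, let $X=\mathbb Z_d^s$, and let $|\Sigma|\le2^{s/4}$. There are a set $Z$ with $|Z|\le d^{q^2s}$, a map $F:\Sigma^L\times X\to Z$, and maps $\phi_{l,\beta}:Z\to X$ for $l\in[L]$ and $\beta\in\Sigma$, such that for all $b\in\Sigma^L$ and $l\in[L]$:*

*(a) the map $x\mapsto\phi_{l,b_l}(F(b,x))$ is injective;*

*(b) the set $\{\phi_{l,\beta}(F(b,x)) : x\in X,\ \beta\ne b_l\}$ has at most $2^{s/2}$ elements.*

*For fixed $d$, the maps can be evaluated in time $2^{O(s)}$.*

*Proof* We superpose coordinates as in coded caching [13, 16]. Index the coordinates of $x$ by $I=\mathbb Z_q^L\times[s/q^L]$. Let $I_l=\{\omega\in I:\omega_l=0\}$, and let $\omega^{(l)}$ be $\omega$ with its $l$-th component set to zero.

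Put $\mu=1/(8\log_2d)$, so that $q^\mu=4$ and $1/q\le\mu$. Greedily choose words $\sigma_\beta\in[q]^I$, for $\beta\in\Sigma$, any two of which agree in fewer than $\mu s$ positions. Each chosen word excludes at most $2^sq^{(1-\mu)s}=2^{-s}q^s$ words, so there are enough of them.

The *cells* are the elements of $J=I\times(\mathbb Z_q\setminus\{0\})\times[q]$. For $\omega\notin I_l$, define
$$\mathrm{cell}(l,\beta,\omega)=\big(\omega^{(l)},\ \omega_l,\ \sigma_\beta(\omega)\big).$$
Start with the zero vector $\tau\in\mathbb Z_d^J$. For every $l$ and every $\omega\notin I_l$, add $x_\omega$ to the entry $\mathrm{cell}(l,b_l,\omega)$. Set $F(b,x)=(x,\tau)$ and $Z=\mathbb Z_d^I\times\mathbb Z_d^J$. Note that $|I|+|J|\le q^2s$. Finally, define
$$\phi_{l,\beta}(x,\tau)_\omega=\begin{cases}x_\omega&\text{if }\omega\in I_l,\\ \tau_{\mathrm{cell}(l,\beta,\omega)}&\text{otherwise.}\end{cases}$$

Fix $b,l,\beta$ and $\omega\notin I_l$. Consider a pair $(l',\omega')$ that contributes to $\mathrm{cell}(l,\beta,\omega)$. If $l'=l$, then $\omega'=\omega$, and this pair contributes exactly when $\sigma_{b_l}(\omega)=\sigma_\beta(\omega)$. If $l'\ne l$, then $\omega'^{(l')}=\omega^{(l)}$ forces $\omega'_l=0$. Therefore
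$$\phi_{l,\beta}(F(b,x))_\omega=\mathbf 1[\sigma_{b_l}(\omega)=\sigma_\beta(\omega)]\,x_\omega+\big(\text{a function of }x|_{I_l}\big).$$

For $\beta=b_l$, the output determines $x|_{I_l}$ and then every other coordinate of $x$. This proves (a).

For a fixed $\beta\ne b_l$, the output depends on at most $s/q+\mu s\le2\mu s$ coordinates of $x$. It thus takes at most $d^{2\mu s}=2^{s/4}$ values. Summing over $\beta$ proves (b). The greedy choice of words dominates the running time. $\square$

### 4.3 The Layered Graph

Let $k=\binom\kappa2$, and identify each $i\in[k]$ with a pair $j<j'$ in $[\kappa]$. A $k$-tuple of ordered pairs is *consistent* if there are $t_1,\dots,t_\kappa$ such that its $i$-th entry is $(t_j,t_{j'})$ for every $i$. Let $E$ be the set of ordered pairs of adjacent vertices of $G$. Then $G$ has a $\kappa$-clique if and only if $E^k$ contains a consistent tuple.

Set
$$q=d^{16},\qquad\rho=2^{d+1},\qquad D=\rho^k,\qquad s_{k+1}=\log_2(2D),\qquad L=d^{s_{k+1}}.$$
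Let $w$ be the least positive multiple of $q^L$ with $wD\ge\log_2\nu$, and put $s_i=8w\rho^{k-i}$ for $i\in[k]$. Since $\rho-1\ge4\log_2d$, every $i\in[k]$ satisfies
$$L\le2^w\le2^{s_i/4}\qquad\text{and}\qquad\prod_{i<j\le k}d^{s_j}\le d^{s_i/(\rho-1)}\le2^{s_i/4}.\tag{2}$$

We test equality of vertices through an error-correcting code, as in [10]. Let $\mathbb F$ be the field of order $2^w$. Give the vertices of $G$ distinct polynomials over $\mathbb F$ of degree less than $D$, and evaluate them at $L$ fixed distinct points. The codewords of two different vertices agree in fewer than $D$ positions.

Let $\Sigma=\mathbb F^2$. For $e\in E$, let $C(e)\in\Sigma^L$ pair up the codewords of the two ends of $e$. As $|\Sigma|=2^{2w}\le2^{s_i/4}$, Lemma 7 applies with $s=s_i$ for each $i\in[k]$. It supplies $X_i$, $Z_i$, $F_i$ and $\phi^i_{l,\beta}$.

The *main layers* are
$$\begin{aligned}U_i&=Z_1\times\dots\times Z_i\times E\qquad(0\le i<k),\\ U_k&=Z_1\times\dots\times Z_k,\\ U_{k+1}&=[L]\times X_1\times\dots\times X_k.\end{aligned}$$
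Their vertices have the following *successors*.

- For $i\in[k]$, the successors of $(z_1,\dots,z_{i-1},e)\in U_{i-1}$ are the tuples $(z_1,\dots,z_{i-1},F_i(C(e),x),e')$ with $x\in X_i$ and $e'\in E$. We omit $e'$ when $i=k$.
- The successors of $(z_1,\dots,z_k)\in U_k$ are the tuples $(l,\phi^1_{l,\beta_1}(z_1),\dots,\phi^k_{l,\beta_k}(z_k))$ with $l\in[L]$ and $(\beta_1,\dots,\beta_k)\in\Sigma^k$ consistent.

For each $i\in[k+1]$ and $u\in U_{i-1}$, attach a private complete $d$-ary out-tree of depth $s_i-1$ rooted at $u$. Add an arc from each of its leaves to each successor of $u$. This is the layered graph. Its first layer is $U_0$, and $U_i$ lies at depth $s_1+\dots+s_i$.

### 4.4 Analysis

*Proof of Lemma 6* We have $\sum_{i\le k}s_i\le2s_1\le2wD$ and $|\Sigma|^k\le2^{2wD}$. For fixed $d$, the construction therefore takes time $\nu^{O(1)}2^{O(wD)}$. The choice of $w$ gives $wD\le\log_2\nu+Dq^L$, and the last term depends only on $d$ and $\kappa$. This proves the time bound.

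**Suppose that $G$ has a $\kappa$-clique.** Fix a consistent tuple $(e_1,\dots,e_k)\in E^k$. For $0\le i\le k$, select in $U_i$ the vertices
$$\big(F_1(C(e_1),x_1),\dots,F_i(C(e_i),x_i),e_{i+1}\big)$$
for all $x_1,\dots,x_i$, omitting $e_{i+1}$ when $i=k$. For each selected vertex of $U_k$ and each $l\in[L]$, select the successor given by the consistent tuple $\beta_i=C(e_i)_l$.

By Lemma 7(a), different choices of the seeds and of $l$ give different vertices. Each selected vertex of $U_{i-1}$ thus has $d^{s_i}$ selected successors of its own. Assigning $d$ of them to each leaf of its private tree produces a $d$-tree.

**Suppose that $G$ has no $\kappa$-clique**, and assume that a 2-tree exists. It has exactly $n_i=2^{s_1+\dots+s_i}$ vertices in $U_i$. In particular, it has $2Dn_k$ leaves. We count these leaves in another way.

The ancestors of a leaf in the main layers have the form
$$(e_1),\quad(z_1,e_2),\quad\dots,\quad(z_1,\dots,z_{k-1},e_k),\quad(z_1,\dots,z_k),$$
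where $z_i=F_i(C(e_i),x_i)$ for some $x_i$. The leaf is $(l,y_1,\dots,y_k)$, where $y_i=\phi^i_{l,\beta_i}(z_i)$ for a consistent tuple $(\beta_1,\dots,\beta_k)$. Fix one such tuple for every leaf. Define the *type* of the leaf as the least $i$ with $\beta_i\ne C(e_i)_l$, or 0 if there is none.

A leaf of type 0 is determined by $l$ and its ancestor in $U_k$, since that ancestor fixes the path above it in the 2-tree. The tuple $(e_1,\dots,e_k)$ is inconsistent, so it assigns two different vertices of $G$ to some index in $[\kappa]$. Their codewords must agree at position $l$. Hence there are fewer than $Dn_k$ leaves of type 0.

For leaves of type $i\ge1$, fix $l$ and the ancestor in $U_{i-1}$. This fixes $e_1,\dots,e_i$ and $z_1,\dots,z_{i-1}$, and hence $y_1,\dots,y_{i-1}$. Lemma 7(b) leaves at most $2^{s_i/2}$ choices for $y_i$. By (2), the number of leaves of type $i$ is at most
$$n_{i-1}\cdot L\cdot2^{s_i/2}\prod_{i<j\le k}d^{s_j}\le n_{i-1}2^{s_i}=n_i\le n_k.$$

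Altogether there are fewer than $(D+k)n_k\le2Dn_k$ leaves, a contradiction. $\square$

## 5 Conclusion

Cloning the players lowers the coefficient of $\hat c$ in the approximation ratio from 3 to 1, and the coefficient 1 is optimal unless FPT = W[1]. Three questions remain. Is the ratio $\hat c+1+o(1)$ achievable as $\hat c$ grows? Can the bound of [11] be improved for every small $\hat c>1$? Can $\sqrt c$ be replaced by $c^\epsilon$ when all utilities are positive?

## Appendix A: Proof of Lemma 4

We use a compact relaxation in the style of [7]. It has a variable $y_a$ for each clone $a$, a variable $x_{a,t}$ for each ticket $t$ that $a$ may hold, and a variable $u_{a,r}$ for each resource $r$ that is small for $a$. Absent variables are read as zero. All variables are non-negative, and
$$y_a+\sum_t x_{a,t}=1,\quad\sum_a x_{a,t}\le1,\quad\sum_a u_{a,r}\le1,\quad u_{a,r}\le y_a,\quad\sum_r v_{a,r}u_{a,r}=51y_a.$$
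A $(1,51)$-plan gives a solution after its fractions are scaled down. If the system is infeasible, we report that no such plan exists. Otherwise we round a solution as follows.

### A.1 Clusters

This step is due to Bansal and Sviridenko [2]. Cancel cycles in the support of $x$, preserving the sum at every vertex, until the support is a forest. Ignore isolated tickets and root every tree at a clone. At each ticket with children, keep a heaviest child edge and delete the other child edges. Every deleted edge has weight at most $\frac12$.

In each resulting component, the tickets of degree two form the edges of a tree on the clones. They can therefore be matched to all the clones except an arbitrarily chosen one. If the component also has a ticket of degree one, all its clones receive tickets.

Otherwise, call its set of clones a *cluster*. A cluster $Q$ has $|Q|-1$ tickets. The only deleted edge that can meet $Q$ is the parent edge of its top clone. Hence
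$$y(Q):=\sum_{a\in Q}y_a\ge|Q|-(|Q|-1)-\tfrac12=\tfrac12.$$
It remains to serve one clone of each cluster by fractions.

From now on we consider only clones $a$ with $y_a>0$ that lie in a cluster $Q$. Put $\pi_a=y_a/y(Q)$ and $f_{a,r}=u_{a,r}/y_a\le1$. Then
$$\sum_r v_{a,r}f_{a,r}=51\qquad\text{and}\qquad\sum_a\pi_af_{a,r}\le2.\tag{A.1}$$
For each $r$, fix a strict order $\prec_r$ that lists the clones by non-increasing utility for $r$. Define
$$A_{ab}=\frac1{51}\sum_{r:\,b\prec_r a}v_{a,r}f_{a,r}f_{b,r}.$$
If $a\prec_r b$, then $v_{b,r}\le v_{a,r}$. So $A_{ab}+A_{ba}\le\frac1{51}\sum_r v_{a,r}f_{a,r}f_{b,r}$, and (A.1) gives
$$\sum_b\pi_b(A_{ab}+A_{ba})\le2\qquad\text{for every }a.\tag{A.2}$$

### A.2 Resampling

This step is the weighted star selection of Li [12], an application of partial resampling [9]. Draw one clone from each cluster according to $\pi$, and let $S$ be the current selection. Call $a\in S$ *overloaded* if $\sum_{b\in S}A_{ab}>8$. While an overloaded clone exists, take the first such $a$, pick $b\in S$ with probability proportional to $A_{ab}$, and redraw the clusters of $a$ and $b$.

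We bound the number of steps by the witness trees of Moser and Tardos [14]. The tree of a step has that step's pair $(a,b)$ at its root. Scan the earlier steps backwards. Attach each pair as a child of a deepest node that shares a cluster with it, and skip the pair if there is no such node. The construction has two consequences.

- Of two nodes that share a cluster, the earlier one is strictly deeper. So a node has at most one child involving each of its two clusters, and no other children.
- If a node involves a cluster, all earlier steps involving that cluster appear in the tree. So the tree determines which draws each node discards. Different nodes discard different draws, and different steps have different trees.

Fix a tree. For it to occur, each node $(a,b)$ imposes three requirements. The two draws that it discards must be $a$ and $b$, and $b$ must be picked when the former draw acts as the overloaded clone. A draw plays this role at most once, because it is then discarded.

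All requirements thus concern distinct random choices. Given any history that has met the requirements so far, the three hold with probability at most $\pi_a$, $\pi_b$ and $A_{ab}/8$, respectively. The probability that the tree occurs is therefore at most its *weight*, the product of $\pi_a\pi_bA_{ab}/8$ over its nodes.

By (A.2), these factors sum to at most $\frac14$ over the ordered pairs that involve any given cluster. Let $W_h$ be the maximum, over clusters, of the total weight of the trees with at most $h$ levels whose root involves that cluster. Then $W_0=0$ and $W_h\le\frac14(1+W_{h-1})^2$, so $W_h\le1$ for all $h$. The expected number of steps is at most the number of clusters.

### A.3 Sharing the Resources

Let $S$ be the final selection. By Sect. A.1, all clones outside $S$ can be given distinct tickets. For $a\in S$, define
$$\ell_{a,r}=\sum_{b\in S:\,b\prec_r a}f_{b,r},\qquad u'_{a,r}=\frac1{17^2}\int_{\ell_{a,r}}^{\ell_{a,r}+f_{a,r}}\max\{17-t,0\}\,dt.$$
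For a fixed $r$, the intervals of integration have disjoint interiors. Hence $\sum_a u'_{a,r}\le\frac12$.

Since $f_{a,r}\le1$, we have $u'_{a,r}\ge f_{a,r}(16.5-\ell_{a,r})/17^2$. No clone is overloaded, so
$$\sum_r v_{a,r}u'_{a,r}\ge\frac{51}{17^2}\Big(16.5-\sum_{b\in S}A_{ab}\Big)\ge\frac{51\cdot8.5}{17^2}=\frac32.$$
The tickets and the fractions $u'$ form a $(\frac12,\frac32)$-plan. $\square$
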